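# Forward-Backward Selection with Cascaded Folds: Avoiding a Quadratic Loss in Sample Size for Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward selection uses the same data to choose its tests and to perform them. We determine what this costs for Gaussian predictors and show how to avoid nearly all of the cost.

Suppose that $p$ predictors are Gaussian given a sub-Gaussian outcome, with a linear mean and an arbitrary, unknown, nonsingular covariance, and that $R^2$ is bounded away from one. We give a forward algorithm that uses $O(\lambda^{-2}\log p\,\log^3(2/\lambda))$ samples to find $O(\lambda^{-2})$ variables given which all remaining population partial correlations with the outcome are below $\lambda$ in absolute value. This requires no sparsity, faithfulness or eigenvalue assumption.

Suppose also that, for every set that misses part of the Markov blanket, some missing member has partial correlation at least $\lambda$. The algorithm then identifies the blanket, also under latent confounding, and its sample size is optimal up to the factor $\log^3(2/\lambda)$. On the same class, for large $p\ge\lambda^{-20}$, standard forward-backward selection needs order $\lambda^{-4}\log p$ samples at any fixed significance level, with or without early dropping. For fixed designs with Gaussian noise of known variance, we also certify both the forward and the backward steps at polylogarithmic cost.

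## 1 Introduction

Feature selection asks for a small set of variables that carries the information the predictors have about a target. The smallest set that carries all of it is the Markov blanket. It is useful for prediction, and in a causal model it describes the neighborhood of the target.

Many algorithms for finding it add variables while some test of conditional independence rejects, and then remove those that have become unnecessary (Margaritis and Thrun, 2000; Tsamardinos et al., 2003). Borboudakis and Tsamardinos (2017) accelerate this forward-backward selection (FBS) by dropping insignificant variables early, and call the resulting family FBED$^K$. They prove that FBS and FBED$^\infty$ return sets to which no variable can be added and from which none can be removed. Under faithfulness, they show that FBED$^1$ finds the blanket in Bayesian networks and that FBED$^\infty$ finds it in the presence of latent variables. These theorems assume error-free tests. The authors single out multiple testing as a main weakness of forward selection, and examine it by simulation.

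The difficulty is that each conditioning set depends on the errors of earlier tests. Detecting a partial correlation $\lambda$ among $p$ tests fixed in advance takes order $\lambda^{-2}\log p$ samples. Forward selection may take order $\lambda^{-2}$ steps, and protecting all the sets it might visit takes order $\lambda^{-4}\log p$ samples.

Sharper analyses of greedy regression assume eigenvalue conditions (Wang, 2009; Zhang, 2011; Kozbur, 2017). Best subset selection (Wainwright, 2009) and PC-simple (Bühlmann et al., 2010) may take time exponential in the size of the blanket. Recent polynomial-time methods for ill-conditioned predictors assume few outlying eigenvalues (Kelner et al., 2023) or a random support (Chandrasekaran et al., 2025).

In this work we show that the larger sample size is necessary for the standard algorithms and that a different use of the data avoids it. We split the sample into logarithmically many ordered folds. A fold is consulted only when all earlier folds find nothing, and it then contributes a single variable. We call this **Forward-Backward selection with Cascaded folds** (FBC). In Section 3 we prove the following, for the model of Section 2.1 with $R^2$ bounded away from one.

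- **(a)** For large $p\ge\lambda^{-20}$, FBS and every FBED$^K$ need order $\lambda^{-4}\log p$ samples at any fixed significance level. This holds even for blankets of at most three variables, each with partial correlation at least $\lambda$ given every set (Theorem 1).
- **(b)** With $\lambda^{-2}\log p$ samples, up to a factor $\log^3(2/\lambda)$, FBC reaches a small set given which no population partial correlation is as large as $\lambda$. No further assumption is needed (Theorem 2).
- **(c)** Under a margin condition on the blanket variables alone, FBC identifies the blanket. No method improves on its sample size by more than that logarithmic factor (Theorem 3).

For fixed designs with known noise variance, the same idea covers backward steps as well (Theorem 4). To our knowledge, (b) and (c) are the first polynomial-time guarantees at this rate under these assumptions.

## 2 Notation and Preliminaries

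The target is $T$, the predictors are $X_1,\dots,X_p$ with $p\ge2$, and the data consist of $n$ independent samples. Bold letters denote sets of predictors. Lower-case letters denote sample vectors, and $y$ is the sample vector of $T$.

### 2.1 The Model

Except in Section 3.3, we assume that

$$X=a_0+aT+E,\qquad E\sim\mathcal N(0,\Psi)\text{ independent of }T,\tag{1}$$

where $a_0$, $a$ and $\Psi\succ0$ are arbitrary and unknown, and $T$ is non-constant and sub-Gaussian. Constants $C$ may depend on the sub-Gaussian norm of the standardized target, and on nothing else. Model (1) contains every nonsingular joint Gaussian distribution. It also contains binary classification with two Gaussian classes of equal covariance.

Let $v(\mathbf S)$ be the residual variance of the best affine predictor of $T$ from $X_{\mathbf S}$, and let $\rho_j(\mathbf S)$ be the partial correlation of $T$ and $X_j$ given $X_{\mathbf S}$. Then

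$$v(\mathbf S\cup j)=\bigl(1-\rho_j(\mathbf S)^2\bigr)\,v(\mathbf S).\tag{2}$$

The sample version, computed with an intercept, is $\hat\rho_j(\mathbf S)$. Under (1), $\rho_j(\mathbf S)=0$ is equivalent to conditional independence. We write $H\ge1$ for an upper bound on $-\log(1-R^2)$, where $R^2$ is the population value for all $p$ predictors.

### 2.2 Stepwise Feature Selection and Statistical Tests

The likelihood-ratio test for linear regression calls $j$ **significant** given $\mathbf S$ if

$$G_j(\mathbf S):=-n\log\bigl(1-\hat\rho_j(\mathbf S)^2\bigr)>t_\alpha ,$$

where $t_\alpha\ge0$ is a critical value. This amounts to a threshold on $|\hat\rho_j(\mathbf S)|$, and it includes selection by AIC and BIC.

FBS adds the most significant variable until none is significant. It then removes the least significant selected variable until all are significant. A **run** with early dropping is a forward phase that discards insignificant candidates after each iteration. FBED$^K$ performs up to $K+1$ runs before the backward phase, each starting with all unselected variables as candidates.

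Repeated use of one sample is the subject of adaptive data analysis. Randomized answers reduce the sample overhead of $m$ adaptive rounds to about $\sqrt m$ (Bassily et al., 2016; Russo and Zou, 2016), which here would correspond to $\lambda^{-3}$. Lower bounds of order $\sqrt m$ are known in general query models (Steinke and Ullman, 2015; Wang et al., 2016). Our results use the special structure of regression tests and make no claim about those models.

The closest earlier ideas are the reusable holdout of Dwork et al. (2015) and the leaderboard of Blum and Hardt (2015). A holdout that rarely changes the course of an analysis remains valid, because its influence has a short description. We use that argument. What we add is a proof that each holdout in a cascade is needed at most half as often as the one before it.

### 2.3 Markov Blankets, Bayesian Networks and Ancestral Graphs

Under (1), the Markov blanket $\mathbf M$ of $T$ is the support of $\Psi^{-1}a$. If $\mathbf S\supseteq\mathbf M$, then $\rho_j(\mathbf S)=0$ for all $j\notin\mathbf S$.

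**Definition 1 (Margin).** A distribution has **margin** $\lambda$ if, for every $\mathbf S\not\supseteq\mathbf M$, some $j\in\mathbf M\setminus\mathbf S$ has $|\rho_j(\mathbf S)|\ge\lambda$.

In a faithful Bayesian network or directed maximal ancestral graph (Spirtes et al., 2000; Richardson and Spirtes, 2002), $\mathbf M$ consists of the vertices joined to $T$ by a collider path. A single edge counts as such a path. The margin condition holds if $|\rho_j(\mathbf S)|\ge\lambda$ whenever $\mathbf S$ contains the interior of a collider path from $T$ to $j\notin\mathbf S$. To see this, follow a collider path towards a missing member of $\mathbf M$ and take its first vertex after $T$ that is outside $\mathbf S$.

The condition therefore follows from $\lambda$-strong faithfulness (Zhang and Spirtes, 2003), but it asks for much less. Strong faithfulness forbids all nonzero partial correlations below $\lambda$, which is restrictive (Uhler et al., 2013). Definition 1 lets variables outside the blanket have any partial correlations, including values right at the test threshold.

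## 3 Reducing the Sample Size of Forward-Backward Selection

### 3.1 Cascaded Folds

Given $\lambda\in(0,1)$ and $H$, set

$$m=\min\{p,\lfloor18H/\lambda^2\rfloor\}+1,\qquad L=\lfloor\log_2m\rfloor+2,\qquad \theta_r=\frac\lambda2+\frac{r\lambda}{4L}.$$

Split the data into $L$ folds of size $\nu=\lfloor n/L\rfloor$. A variable is significant **on fold $r$** if its sample partial correlation on that fold satisfies $|\hat\rho^{(r)}_j(\mathbf S)|>\theta_r$. Ties are broken by index.

> **Algorithm 1: FBC**
>
> 1. Set $\mathbf S\leftarrow\emptyset$.
> 2. On fold 1, extend $\mathbf S$ by runs with early dropping until a run adds nothing.
> 3. Find the smallest $r\in\{2,\dots,L\}$ such that some variable is significant on fold $r$. If there is one, add the most significant variable of that fold and return to step 2.
> 4. Set $\mathbf S_F\leftarrow\mathbf S$.
> 5. Return $\mathbf S_F$ and $\mathbf S_B=\{j\in\mathbf S_F:|\hat\rho_j^{(L)}(\mathbf S_F\setminus j)|>\lambda/2\}$.

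The first fold may be badly overfitted. However, a later fold has a higher threshold, so whenever it finds a variable that an earlier fold missed, one of the two has made a sizeable error. Along a fixed sequence of variables, the errors of successive steps are essentially independent. Each such disagreement therefore requires new overfitting.

The overfitting available at a fold is limited by the number of variables chosen at that fold or later. Comparing the two quantities shows that this number at least halves from one fold to the next. The last fold is thus never needed, and it remains an honest holdout for the final set.

### 3.2 Comparing FBC with FBS and FBED$^K$

#### 3.2.1 Computational Speed

On the event of Theorem 2, FBC performs $O(p(|\mathbf S_F|+L))$ tests, each on a fraction $1/L$ of the data. Apart from the final pass through the folds, this is the order of FBS for the same number of selected variables.

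#### 3.2.2 Multiple Testing

Multiple testing is usually blamed for false selections. It can also conceal true variables, because the selected variables may be biased in just the way that cancels the evidence for a missing one.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\lambda\ge p^{-1/20}$ and*

$$\log p\le n\le c\,\lambda^{-4}\log p .$$

*Consider FBS, or FBED$^K$ with $0\le K\le\infty$, with any critical value $t_\alpha$. There is a joint Gaussian distribution such that:*

1. *it is faithful to a Bayesian network in which $T$ has at most three parents and no children;*
2. *$-\log(1-R^2)\le1$, and $|\rho_j(\mathbf S)|\ge\lambda$ for all $j\in\mathbf M$ and all $\mathbf S\not\ni j$;*
3. *the algorithm returns $\mathbf M$ with probability $o(1)$ as $p\to\infty$, uniformly in the other parameters.*

**Proof.** See Appendix A.

The distribution may depend on $n$ and $t_\alpha$, as is usual for a minimax bound. Its construction builds into the covariance matrix the accumulation of selection bias described by Freedman (1983) and Blum and Hardt (2015).

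#### 3.2.3 Theoretical Properties

The next theorem is a finite-sample form of the statement that no variable can be added. It does not assume a margin.

**Theorem 2.** *Assume (1), let $\lambda,\delta\in(0,1)$, and suppose that*

$$n\ge C\,H\,L^3\,\frac{\log(p/\delta)}{\lambda^2}.\tag{3}$$

*Then, with probability at least $1-\delta$:*

1. *$|\rho_j(\mathbf S_F)|<\lambda$ for every $j\notin\mathbf S_F$;*
2. *$|\mathbf S_F|\le18H/\lambda^2$;*
3. *for every $r$, at most $2^{1-r}|\mathbf S_F|$ variables are selected on folds $r,\dots,L$, and none is selected on fold $L$.*

**Proof.** See Appendix A.

#### 3.2.4 Identifying Markov Blankets with FBC

**Theorem 3.** *Consider the distributions that satisfy (1), have $-\log(1-R^2)\le H$ and have margin $\lambda$.*

1. *Under (3), FBC returns $\mathbf S_B=\mathbf M$ with probability at least $1-\delta$.*
2. *For $\lambda\le1/2$, every method has success probability at most $(n\lambda^2+\log2)/\log p$ on some joint Gaussian distribution in the class.*
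3. *FBS and FBED$^\infty$ with threshold $|\hat\rho|>\lambda/2$ return $\mathbf M$ with probability at least $1-\delta$ if $n\ge CH\lambda^{-4}\log(p/\delta)$.*

**Proof.** See Appendix A.

Parts 2 and 3 follow from standard arguments, and are included to complete the comparison. For joint Gaussian distributions with bounded $H$, small $\lambda$ and large $p\ge\lambda^{-20}$, the worst-case sample sizes are as follows.

| Method | Sample size |
|---|---|
| FBS and FBED$^\infty$, best significance level | $\Theta(\lambda^{-4}\log p)$ |
| FBC | $O(\lambda^{-2}\log p\,\log^3(1/\lambda))$ |
| Any method | $\Omega(\lambda^{-2}\log p)$ |

The bound for FBC involves neither the condition number of $\Psi$ nor the length of the collider paths.

### 3.3 Forward and Backward Steps with a Fixed Design

Without a margin, Theorem 2 does not say that every selected variable is still needed at the end. That requires alternating additions and removals, so the tested sets are no longer nested. We can handle this when the design is fixed.

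Let $y\sim\mathcal N(\mu,\sigma^2I_n)$, with $\mu$ arbitrary and $\sigma$ known. Let $u_j(\mathbf S)$ be the unit vector along the residual of $x_j$ on the columns in $\mathbf S$, or zero if that residual vanishes. The usual test statistic has mean $z_j(\mathbf S)=\langle u_j(\mathbf S),\mu\rangle/\sigma$. Simultaneous intervals centered at the usual statistics can require half-width of order $\sqrt p$ (Berk et al., 2013).

**Theorem 4.** *Let $Q\ge1$, $\delta\in(0,1)$ and $L'=\lfloor\log_2n\rfloor+2$. There are a randomized polynomial-time procedure and a number*

$$1\le w\le C\,L'^{\,3/2}\sqrt{\log(QL'/\delta)}$$

*with the following property. The procedure answers $Q$ queries $u_t\in\mathbb R^n$ with $\|u_t\|\le1$, which may depend on $y$ only through its earlier answers. With probability at least $1-\delta$, every answer is within $w$ of $\langle u_t,\mu\rangle/\sigma$.*

*On this event, if $Q\ge p(1+\|\mu\|^2/\sigma^2)$, stepwise selection based on these answers stops at a set $\mathbf S$ with*

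$$|z_j(\mathbf S\setminus j)|>w\quad(j\in\mathbf S),\qquad |z_j(\mathbf S)|\le6w\quad(j\notin\mathbf S).$$

**Proof.** See Appendix A.

## 4 Conclusion

For Gaussian predictors, reusing one sample raises the worst-case sample size of forward-backward selection from order $\lambda^{-2}\log p$ to order $\lambda^{-4}\log p$. Neither early dropping nor the choice of significance level prevents this. Cascaded folds reduce the loss to a polylogarithmic factor.

The results have limits. FBC takes $\lambda$ and $H$ as inputs, we have not optimized its constants, and we report no experiments. We do not know whether the factor $L^3$ can be removed or whether Theorem 2 extends to general non-Gaussian predictors. Without a margin, the guarantee that no selected variable can be removed is proved only for fixed designs.

## Appendix A. Proofs

We start with three lemmas. We repeatedly use the following consequence of $\mathbb E e^{\chi_N^2/4}=2^{N/2}$:

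$$\mathbb P(\chi^2_N>\Lambda N)\le\bigl(\sqrt2\,e^{-\Lambda/4}\bigr)^N.\tag{4}$$

Fix $\mathbf S$ and $j\notin\mathbf S$, and write $\rho=\rho_j(\mathbf S)$. Let $s^2$ be the residual variance of the best affine predictor of $X_j$ from $X_{\mathbf S}$. Regressing $E_j$ on $E_{\mathbf S}$ in (1) gives

$$X_j=(\text{affine function of }X_{\mathbf S})+\frac{\rho s}{\sqrt{v(\mathbf S)}}\,T+s\sqrt{1-\rho^2}\;\Gamma,\tag{5}$$

where $\Gamma$ is standard normal and independent of $(T,X_{\mathbf S})$.

On a fold of size $\nu$, let $\gamma$ be the sample vector of $\Gamma$. Let $y^\perp$ and $x_j^\perp$ be the residuals of $y$ and $x_j$ on the intercept and the columns in $\mathbf S$. Define the **error** of the test by

$$Z_j(\mathbf S)=\langle\gamma,\;y^\perp/\|y^\perp\|\rangle ,$$

using a fixed unit vector if $y^\perp=0$.

**Lemma 1.** *For a fixed sequence of distinct variables $j_1,j_2,\dots$, the errors $Z_{j_t}(\{j_1,\dots,j_{t-1}\})$ on a fold are independent standard normal variables.*

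**Proof.** The vector $\gamma$ of step $t$ is standard Gaussian and independent of $(y,x_{j_1},\dots,x_{j_{t-1}})$. These vectors determine both $y^\perp$ and all earlier errors. ∎

Call a fold **$\eta$-regular** if the following holds for every affine function $F$ of $T$ and at most $m+1$ predictors: its sample vector has norm between $(1-\eta)\sqrt{\nu\,\mathbb EF^2}$ and $(1+\eta)\sqrt{\nu\,\mathbb EF^2}$.

**Lemma 2.** *If $\nu\ge C\eta^{-2}(m\log p+\log(1/\delta'))$, a fold is $\eta$-regular with probability at least $1-\delta'$.*

**Proof.** We use Theorem 5.39 of Vershynin (2012). It states that a $\nu\times k$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt k+t$ of $\sqrt\nu$, with probability at least $1-2e^{-t^2/C}$.

For a set $\mathbf S$, apply it to the rows formed by the constant $1$, the standardized target and the whitened vector $E_{\mathbf S}$. Then take a union bound over the at most $(p+1)^{m+1}$ sets of size at most $m+1$. ∎

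**Lemma 3.** *Let a fold be $\eta$-regular with $\eta\le1/3$, and let $|\mathbf S|\le m$. Let $[x,x+w]\subseteq[0,\lambda]$ with $w\ge6\eta\lambda$. If one of $|\rho_j(\mathbf S)|$ and $|\hat\rho_j(\mathbf S)|$ is at most $x$ and the other is at least $x+w$, then*

$$Z_j(\mathbf S)^2\ge\nu w^2/16 .$$

**Proof.** By (5),

$$\hat\rho=\frac{\langle x_j,y^\perp\rangle}{\|x_j^\perp\|\,\|y^\perp\|}=\frac{s}{\|x_j^\perp\|}\left(\rho\,\frac{\|y^\perp\|}{\sqrt{v(\mathbf S)}}+\sqrt{1-\rho^2}\,Z\right).$$

Residual norms are minima over affine functions. Regularity therefore places both $\|x_j^\perp\|/s$ and $\|y^\perp\|/\sqrt{v(\mathbf S)}$ between $(1-\eta)\sqrt\nu$ and $(1+\eta)\sqrt\nu$. Hence

$$(1-3\eta)|\rho|-2|Z|/\sqrt\nu\;\le\;|\hat\rho|\;\le\;(1+3\eta)|\rho|+2|Z|/\sqrt\nu .$$

In either case of the hypothesis, $2|Z|/\sqrt\nu\ge w-3\eta\lambda\ge w/2$. ∎

### Proof of Theorem 2

Set

$$\Delta=\frac{\lambda}{4L},\qquad\eta=\frac1{48L},\qquad\Lambda=4\log\frac{12pL^2}{\delta}.$$

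Since $L=O(\log p)$, condition (3) gives $\nu\Delta^2\ge512\Lambda$. By Lemma 2, it also makes all folds $\eta$-regular with probability at least $1-\delta/2$. On that event, Lemma 3 applies whenever $w\ge\Delta/2$.

A **step** is the addition of one variable, and its **level** is the fold on which it was selected. For the analysis, stop the algorithm after $m$ steps if it gets that far. Let $N_r$ be the number of steps of level at least $r$. Let $Z_t^{(s)}$ be the error on fold $s$ of the variable added at step $t$, given the variables added before it.

**Bounding the errors.** We claim that, with probability at least $1-\delta/4$,

$$\sum_{t:\ \mathrm{level}(t)\ge r}\bigl(Z^{(s)}_t\bigr)^2\le\Lambda N_r\qquad\text{for all }1\le r\le s\le L.\tag{6}$$

Fix $r\le s$ and condition on folds $1,\dots,r-1$. For a list of $N\ge1$ variables, define a replay as follows. Run the algorithm on folds $1,\dots,r-1$. Whenever none of them has a significant variable, add the next variable of the list and mark that step. Stop after the last marked step. For $r=1$, the replay simply adds the listed variables. Discard lists that would repeat a variable or need more than $m$ steps.

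Each replay is determined by its list and the conditioned folds, so it is independent of fold $s$. By Lemma 1, the sum of its squared errors on fold $s$ over the marked steps is $\chi^2_N$. By (4), the probability that this sum exceeds $\Lambda N$ for some $N$ and some list is at most

$$\sum_{N\ge1}\bigl(p\sqrt2\,e^{-\Lambda/4}\bigr)^N\le\frac{\delta}{4L^2}.$$

The actual execution, up to its last step of level at least $r$, is the replay of the list of variables it added at such steps. A union bound over $r$ and $s$ proves (6).

**The counts halve.** Consider a step $t$ of level $s>r$. Its variable has $|\hat\rho^{(r)}|\le\theta_r$ and $|\hat\rho^{(s)}|>\theta_s$. The population value $|\rho|$ lies on one side of the midpoint of $[\theta_r,\theta_s]$. Lemma 3, applied to fold $r$ or to fold $s$ with $w=(s-r)\Delta/2$, gives

$$\bigl(Z_t^{(r)}\bigr)^2+\bigl(Z_t^{(s)}\bigr)^2\ge\frac{\nu(s-r)^2\Delta^2}{64}\ge8\Lambda(s-r)^2 .$$

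By (6), there are at most $N_r/(4(s-r)^2)$ steps of level $s$. Summing over $s>r$ yields

$$N_{r+1}\le N_r/2.\tag{7}$$

In particular $N_L\le m/2^{L-1}<1$, so $N_L=0$.

**The number of steps.** Call a step weak if its population partial correlation satisfies $|\rho|\le\lambda/4$. A weak step of level $s$ has $|\hat\rho^{(s)}|>\lambda/2$. By Lemma 3 with $w=\lambda/4$, its squared error on fold $s$ is at least $\nu\lambda^2/256\ge32\Lambda$. By (6) and (7), there are at most $\sum_sN_s/32\le N_1/16$ weak steps.

By (2), every other step lowers $\log v(\mathbf S)$ by at least $\lambda^2/16$. The total decrease is at most $H$, so $N_1\le18H/\lambda^2$. Also $N_1\le p$, and hence $N_1<m$. The algorithm therefore stops by itself, and parts 2 and 3 follow.

**The last fold.** Let $\mathbf S'$ be the set obtained by using folds $1,\dots,L-1$ alone, for at most $m$ steps. It is independent of fold $L$. By Lemma 1 and (4), with probability at least $1-\delta/4$,

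$$Z^{(L)}_j(\mathbf S'\setminus j)^2\le\Lambda<\nu\lambda^2/256\qquad\text{for all }j.\tag{8}$$

Since $N_L=0$, we have $\mathbf S_F=\mathbf S'$. At termination, $|\hat\rho^{(L)}_j(\mathbf S_F)|\le\theta_L=3\lambda/4$ for all $j\notin\mathbf S_F$. Lemma 3 and (8) then exclude $|\rho_j(\mathbf S_F)|\ge\lambda$. This proves part 1. The three failure probabilities add up to at most $\delta$.

Finally, fold 1 performs $O(p(N_1+1))$ tests. The other folds perform at most $p(\sum_{r\ge2}N_r+L)\le p(N_1+L)$ tests, which gives the count in Section 3.2.1. ∎

### Proof of Theorem 3

**Part 1.** Work on the event constructed in the previous proof. The margin and part 1 of Theorem 2 give $\mathbf S_F\supseteq\mathbf M$.

If $j\in\mathbf M$, it is the only member of $\mathbf M$ missing from $\mathbf S_F\setminus j$, so $|\rho_j(\mathbf S_F\setminus j)|\ge\lambda$. If $j\in\mathbf S_F\setminus\mathbf M$, this partial correlation is zero. By Lemma 3 and (8), its absolute value on fold $L$ is above $3\lambda/4$ in the first case and below $\lambda/4$ in the second. Hence $\mathbf S_B=\mathbf M$.

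**Part 2.** Let the predictors and $\varepsilon$ be independent standard normal variables, and let $T=\lambda X_j+\sqrt{1-\lambda^2}\,\varepsilon$. Each of these $p$ distributions belongs to the class and has $\mathbf M=\{j\}$. Its divergence from the distribution with an independent target is $-\frac12\log(1-\lambda^2)\le\lambda^2$. Fano's inequality gives the claim.

**Part 3.** Treat the whole sample as one fold and take $\eta=1/48$. Lemmas 1 and 2 and a union bound show that, with probability at least $1-\delta$, the fold is regular and $Z_j(\mathbf S)^2<n\lambda^2/256$ for all $j$ and all $|\mathbf S|\le m$.

By Lemma 3, every forward step then has $|\rho|>\lambda/4$, so there are fewer than $m$ steps. At the end of the forward phase, all remaining partial correlations are below $\lambda$, so the selected set contains $\mathbf M$. In every subset of it that contains $\mathbf M$, exactly the members of $\mathbf M$ are significant given the rest. The backward phase therefore returns $\mathbf M$. ∎

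### Proof of Theorem 1

All limits are as $p\to\infty$, and are uniform in the other parameters.

**Small critical values.** Suppose that $t_\alpha\le\log p$. Take all variables independent, so that $\mathbf M=\emptyset$. Given $y$, the $p$ sample correlations are independent with density $c_n(1-r^2)^{(n-4)/2}$, where $c_n\asymp\sqrt n$.

Since $r^2\le G/n$, the statistic $G$ has density at least a constant multiple of $e^{-g/2}/\sqrt g$. Each variable is therefore significant with probability $\Omega((p\log p)^{-1/2})$, and some variable is selected with probability $1-o(1)$.

Let RSS denote the residual sum of squares. Every forward step strictly decreases $n\log\mathrm{RSS}(\mathbf S)+t_\alpha|\mathbf S|$, and no backward step increases it. Once a variable is selected, the output cannot be empty.

From now on, let $t_\alpha>\log p$.

**The distribution.** Set

$$d=\bigl\lceil\sqrt{n/\log p}\,\bigr\rceil,\qquad J=\lfloor p^{1/10}\rfloor,\qquad \beta=\frac1{8\sqrt d}.$$

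For $c\le1/4$,

$$\tfrac14d^2\log p\le n\le d^2\log p,\qquad d\le2\sqrt c\,\lambda^{-2}\le p^{1/10}.\tag{9}$$

Let $\varepsilon$, $U$, $B_0,\dots,B_d$, the $E_{ij}$ with $1\le i\le d$ and $0\le j\le J$, and $F_0,F_1,\dots$ be independent standard normal variables. Put $\bar B=d^{-1/2}\sum_{i=1}^dB_i$ and

$$T=\varepsilon+\bar B+\beta B_0+\beta U .$$

For a small $\zeta>0$, the predictors are:

- three **parents** $A_l=B_0+\zeta l(\bar B+\zeta\kappa U)+\zeta^3l^2U$, for $l=1,2,3$;
- $d$ groups of **decoys** $D_{ij}=B_i+\zeta(E_{i0}+E_{ij})$, for $1\le j\le J$;
- $p-3-dJ$ **fillers** $F_0+\zeta F_h$, for $h\ge1$.

To define $\kappa$, let $\mu_J$ be the expected maximum of $J$ independent standard normal variables, and set

$$s_*^2=1+\beta^2,\qquad s_t^2=1+2\beta^2+\frac{d-t}{d},\qquad \kappa=\frac{s_*\,\mu_J}{\beta\sqrt{dn}}\sum_{t=1}^d\frac{s_*}{s_t}.\tag{10}$$

By (9) and $\mu_J\asymp\sqrt{\log p}$, the number $\kappa$ lies between two positive absolute constants.

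The parents span $B_0$, $\bar B$ and $U$, because their coefficients form a Vandermonde matrix. Thus $T$ is a linear function of the parents plus the independent noise $\varepsilon$. The joint covariance is nonsingular, and $-\log(1-R^2)=\log(2+2\beta^2)<1$.

**The margin.** Fix a set of decoys and let $I$ be the set of groups it meets. Fillers can be ignored, as they are independent of everything else. As $\zeta\to0$, the span of the decoys converges to the span of the $B_i$ with $i\in I$ and the differences $E_{ij}-E_{ij'}$ between its decoys in the same group.

Now add the three parents in any order. The first extends the limiting span by $B_0$, and lowers the residual variance of $T$ by $\beta^2$.

If some group is missing from $I$, the second parent extends the span by $\sum_{i\notin I,\,i\ge1}B_i$ and the third by $U$. The residual variance falls by at least $1/d$ and by $\beta^2$, respectively.

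If no group is missing, choose one of the decoys $D_{ij_i}$ in each group. Then

$$\frac{A_l-A_{l'}}{\zeta^2(l-l')}-\frac1{\zeta\sqrt d}\sum_{i}D_{ij_i}\;\longrightarrow\;W:=\kappa U-\frac1{\sqrt d}\sum_i\bigl(E_{i0}+E_{ij_i}\bigr).\tag{11}$$

So the second parent extends the span by $W$, and the third by $U$. The residual of $W$ on the preceding span is $\kappa U-E'$, where $E'$ is independent of $(T,U)$ and has variance $e\in[1,2]$. The two decreases in residual variance are

$$\frac{\beta^2\kappa^2}{\kappa^2+e}\qquad\text{and}\qquad\frac{\beta^2e}{\kappa^2+e}.$$

Since $\operatorname{Var}T\le3$, every parent has limiting partial correlation at least $c_1/\sqrt d$ in absolute value, given every set. Here $c_1>0$ is an absolute constant. By (9), this exceeds $\lambda$ when $c$ is small. Property 2 follows for all sufficiently small $\zeta$, and $\mathbf M=\{A_1,A_2,A_3\}$.

**The order of selection.** Fix the sample of the underlying normal variables and let $\zeta\to0$. Suppose that the selected set contains at most one decoy per group, at most one parent and no filler. The test statistics then converge to those of the following variables, given the corresponding $B_i$:

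| Candidate | Limiting variable |
|---|---|
| Decoy from a new group $i$ | $B_i$ |
| First parent | $B_0$ |
| Second decoy from group $i$ | $E_{ij}-E_{ij'}$ |
| Filler | $F_0$ |
| Second parent, once all groups are present | $W$ |

Consider the **reference execution** of the same algorithm on the predictors $B_0,\dots,B_d$ alone. Its forward phase visits at most $d+2$ sets, and they are independent of the samples of all $E_{ij}$ and $F_0$.

For an independent Gaussian predictor and a residual space of dimension $k$, we have $\mathbb P(\hat\rho^2>x)\le(1-x)^{(k-2)/2}$. Here $k\ge n-d-2=(1-o(1))n$. Each statistic of a second decoy or a filler therefore exceeds $\log p$ with probability at most $p^{-1/2+o(1)}$. There are at most $(d+2)(dJ^2+1)=O(p^{2/5})$ such limiting statistics. With probability $1-o(1)$, none is significant, and the algorithm follows the reference execution up to and including its first selection of a parent.

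The sample covariance matrix of $(\varepsilon,U,B_0,\dots,B_d)$ is within

$$O_P\bigl(\sqrt{d/n}\bigr)=o_P\bigl(1/\sqrt d\bigr)\tag{12}$$

of the identity in operator norm. Schur complements preserve the order of positive definite matrices. The same error bound therefore holds simultaneously for all residual variances and partial correlations among $T,B_0,\dots,B_d$.

Given any set of the other $B$'s, the population partial correlation of $B_i$ with $T$ is at least $1/\sqrt{3d}$ for $i\ge1$. For $i=0$ it is at most $1/(8\sqrt d)$. With probability $1-o(1)$, all sample values of the first kind exceed $1/(4\sqrt d)$, and all those of the second kind are smaller than this in absolute value.

If the threshold on $|\hat\rho|$ is at least $1/(4\sqrt d)$, no parent is ever selected, and we are done. Otherwise, no decoy from a new group is ever dropped, and all $d$ groups are entered before any parent. It remains to show that, in this case, a second parent is not significant.

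**Cancellation.** Let $y_t$ be the residual of $y$ in the reference execution after the $t$-th group $i_t$ has entered. Let $y_*$ be the residual after $B_0$ has entered as well, and put $\hat y=y_*/\|y_*\|$.

Differentiating the residual sum of squares in $\zeta$ shows that, at step $t$, the values for decoys $j$ and $j'$ of group $i_t$ differ by

$$-2\zeta\,\hat b_t\,\langle e_{i_tj}-e_{i_tj'},\,y_t\rangle+O(\zeta^2).$$

Here $\hat b_t$ is the fitted coefficient of $B_{i_t}$, which is positive because its sample partial correlation is. For small $\zeta$, the selected decoy $j_{i_t}$ therefore maximizes $\langle e_{i_tj},y_t\rangle$.

Condition on the samples of $\varepsilon$, $U$ and the $B$'s. The selected vectors $e_{i_tj_{i_t}}$ are independent. The coordinate of each along $y_t$ is a maximum of $J$ standard normal variables, and its orthogonal part is an independent standard Gaussian vector. The maximum has variance at most one, by the Gaussian Poincaré inequality. Since $\langle y_t,y_*\rangle=\|y_*\|^2$, the variable $\langle e_{i_tj_{i_t}},\hat y\rangle$ has mean $\mu_J\|y_*\|/\|y_t\|$ and variance at most one.

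The vectors $e_{i0}$ are independent of all these quantities. By (12), $\|y_*\|/\|y_t\|=s_*/s_t+O_P(\sqrt{d/n})$ uniformly in $t$. By (9), $\mu_J\,d/\sqrt n=O(1)$. Thus

$$\Bigl\langle\frac1{\sqrt d}\sum_i(e_{i0}+e_{ij_i}),\;\hat y\Bigr\rangle=\frac{\mu_J}{\sqrt d}\sum_{t=1}^d\frac{s_*}{s_t}+O_P(1).\tag{13}$$

On the other hand, $y_*$ is the residual of the sample of $\varepsilon+\beta U$. The variable $U$ equals $\beta(\varepsilon+\beta U)/s_*^2$ plus independent Gaussian noise of variance at most one. Hence

$$\kappa\langle u,\hat y\rangle=\frac{\kappa\beta\|y_*\|}{s_*^2}+O_P(1)=\frac{\kappa\beta\sqrt n}{s_*}+O_P(1).\tag{14}$$

By (10), the leading terms of (13) and (14) are equal. The sample vector of $W$ in (11) therefore has inner product $O_P(1)$ with $\hat y$.

That vector contains the independent standard Gaussian term $d^{-1/2}\sum_ie_{i0}$, so its squared residual norm is stochastically at least $\chi^2_{n-d-2}$. Its test statistic is thus $O_P(1)$, which is below $t_\alpha$ with probability $1-o(1)$. No variable is then significant. Further runs add nothing, and the output contains at most one parent.

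**Choice of $\zeta$ and faithfulness.** On the events above, the conclusion holds almost surely for all sufficiently small $\zeta$. A small enough deterministic $\zeta$ therefore gives failure probability $1-o(1)$.

The distribution is Markov to the DAG that is complete on the predictors and has the edges $A_l\to T$. Almost all Gaussian parameters for a DAG are faithful to it (Spirtes et al., 2000). A sufficiently small perturbation within this model thus gives property 1. It preserves the strict inequalities established for property 2, and changes the law of the sample by $o(1)$ in total variation. ∎

### Proof of Theorem 4

In this proof, write $L$ for $L'$ and set

$$\Lambda=4\log(12QL^2/\delta),\qquad h=\sqrt{8L\Lambda},\qquad w=Lh .$$

**The procedure.** We create folds by Gaussian randomization, as in Rasines and Young (2023) and Neufeld et al. (2024). Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_L$ with average $\bar\omega$, and put $Y_r=y/\sigma+\sqrt L(\omega_r-\bar\omega)$. These vectors are independent, each with law $\mathcal N(\mu/\sigma,LI_n)$.

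Maintain nested subspaces $\mathbb R^n=\mathcal V_0\supseteq\mathcal V_1\supseteq\dots\supseteq\mathcal V_L=\{0\}$, with orthogonal projections $P_r$. Initially $\mathcal V_r=\{0\}$ for $r\ge1$. The **level** of a query $u$ is the largest $r\in\{1,\dots,L-1\}$ with

$$|\langle u,(I-P_r)(Y_{r+1}-Y_r)\rangle|>h,$$

or zero if there is none. A query of level $r$ is added to $\mathcal V_1,\dots,\mathcal V_r$. It is then answered by $\langle u,\hat Y\rangle$, where $\hat Y=\sum_{s=1}^L(P_{s-1}-P_s)Y_s$ uses the updated projections. The identity

$$Y_L-\hat Y=\sum_{r=1}^{L-1}(I-P_r)(Y_{r+1}-Y_r)$$

shows that every answer is within $(L-1)h$ of $\langle u,Y_L\rangle$.

**The counts halve.** Condition on any randomness used to choose the queries. For $r\ge1$, let $N_r$ be the number of queries of level at least $r$, so that $N_L=0$. Put $N_0=n$. We claim that, with probability at least $1-\delta/2$, the final projections satisfy

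$$\|P_{r-1}(Y_{r+1}-Y_r)\|^2\le2L\Lambda N_{r-1}\qquad(1\le r\le L-1).\tag{15}$$

For $r=1$, this follows from (4).

For $r\ge2$, fix a record of the times and levels of $N$ queries of level at least $r-1$. There are at most $(QL)^N$ records. Replay the procedure, taking these levels from the record and testing only the levels below $r-1$. These tests use only $Y_1,\dots,Y_{r-1}$. The answers use $Y_r,\dots,Y_L$ only through their projections on the current $\mathcal V_{r-1}$.

Each new Gram–Schmidt vector of $\mathcal V_{r-1}$ is therefore determined before the coordinates of $Y_r,\dots,Y_L$ along it are revealed. The corresponding coordinates of $Y_{r+1}-Y_r$ are independent $\mathcal N(0,2L)$ variables, and there are at most $N$ of them. Inequality (4) and a union bound over $r$, $N$ and the records prove (15).

Each query of level exactly $r$ adds to $\mathcal V_r\subseteq\mathcal V_{r-1}$ a new orthonormal vector. The coordinate of $Y_{r+1}-Y_r$ along it exceeds $h$ in absolute value. By (15),

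$$N_r-N_{r+1}\le N_{r-1}/4 .$$

Downward induction from $N_L=0$ gives $N_r\le N_{r-1}/2$ for all $r$. Hence $N_{L-1}\le n/2^{L-1}<1$.

The queries thus coincide with those of the replay that has no query of level $L-1$, and that replay does not use $Y_L$. With probability at least $1-\delta/2$, all its queries satisfy $|\langle u_t,Y_L-\mu/\sigma\rangle|\le\sqrt{L\Lambda}\le h$. Every answer then has error at most $Lh=w$.

**Stepwise selection.** Query $u_j(\mathbf S\setminus j)$ for every $j$. Add one unselected variable whose answer exceeds $5w$ in absolute value, or remove one selected variable whose answer is at most $2w$ in absolute value. Repeat until neither is possible.

An addition has $|z_j|>4w$, and a removal has $|z_j|\le3w$. Let $\Pi_{\mathbf S}$ be the projection on the selected columns. Each move increases $\|\Pi_{\mathbf S}\mu\|^2/\sigma^2-12w^2|\mathbf S|$ by at least $3w^2$. There are therefore at most $\|\mu\|^2/\sigma^2$ moves, and $Q$ queries suffice. The stopping rule gives the two stated inequalities. ∎

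## References

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 2013.

A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.

G. Borboudakis and I. Tsamardinos. Forward-backward selection with early dropping. arXiv:1705.10770, 2017.

P. Bühlmann, M. Kalisch and M. Maathuis. Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika*, 2010.

G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.

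D. Freedman. A note on screening regression equations. *The American Statistician*, 1983.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

D. Kozbur. Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000, 2017.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. *NIPS 12*, 2000.

A. Neufeld, A. Dharamshi, L. Gao and D. Witten. Data thinning for convolution-closed distributions. *JMLR*, 2024.

D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 2002.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

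T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

I. Tsamardinos, C. Aliferis and A. Statnikov. Algorithms for large scale Markov blanket discovery. *FLAIRS*, 2003.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

M. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 2009.

H. Wang. Forward regression for ultra-high dimensional variable screening. *JASA*, 2009.

Y.-X. Wang, J. Lei and S. Fienberg. A minimax theory for adaptive data analysis. arXiv preprint, 2016.

J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.

T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 2011.
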